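# The Space Complexity of Preference-based Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Preference-based Pure Exploration (PrePEx), a learner samples $K$ arms with $L$-dimensional rewards and must list those that are Pareto optimal for a given cone. The FraPPE algorithm of Das, Shukla and Basu (2025) uses $O(KL)$ space. We ask how far this can be reduced while the sample complexity at fixed confidence stays within polylogarithmic factors of its full-memory benchmark. For $4\le L\le K$, it essentially cannot be reduced: $\tilde\Omega(KL)$ bits are necessary, although the answer has only $K$ bits and need not be stored. For $L=2$, we show that $\tilde\Theta(K^{1/3})$ bits are necessary and sufficient, and that $S$ bits cost a factor $\tilde\Theta(1+K^{1/3}/S)$ in samples. For $L=3$, we prove a lower bound of $\tilde\Omega(\sqrt K)$ bits, which we do not match. All lower bounds are unconditional.

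## 1 Introduction

An adaptive experiment spends samples, time and memory. With a scalar reward, memory is hardly a constraint, because every arm can be compared with a single running leader. With several objectives, there may be as many leaders as arms. A learner that forgets an estimate must then buy it again with new samples.

**Space in PrePEx: Motivation.** Das, Shukla and Basu (2025) analyse all three resources for FraPPE. Its space complexity is $O(KL)$ (their Appendix G.2), the size of the table of empirical means. Earlier algorithms keep the same table (Auer et al., 2016; Ararat and Tekin, 2023; Kone et al., 2023, 2025; crepon et al., 2024). We study whether the table is needed.

**Space in PrePEx: Related Works.** For one objective, a constant number of words or stored arms suffices for nearly optimal exploration (Liau et al., 2018; Assadi and Wang, 2020). Large memory becomes necessary under further restrictions, such as few batches (Huang et al., 2026). Skylines with noisy comparisons have been studied through query complexity (Groz et al., 2017). We know of no earlier memory lower bound for bandit Pareto set identification, and of no sample-efficient algorithm with sublinear memory.

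Our proofs use several known ideas. Counting correct outputs in short time windows is due to Borodin and Cook (1982), and our first construction is a noisy relative of the unique-elements problem of Beame (1991). The $KL$ bound combines an information argument in the style of Shamir (2014) with the cut-and-paste property of Bar-Yossef et al. (2004). Braverman et al. (2016) used that property for Gaussian estimation. Our algorithm extends the coarse-to-fine scans of Liau et al. (2018) from a number to a staircase.

| Objectives | Earlier upper bound | Lower bound here | Upper bound here |
|---|---|---|---|
| $L=1$ | $1$ | – | – |
| $L=2$ | $K$ | $K^{1/3}$ | $K^{1/3}$ |
| $L=3$ | $K$ | $K^{1/2}$ | $K$ |
| $4\le L\le K$ | $KL$ | $KL$ | $KL$ |

*Table 1: Bits needed for polylogarithmic sample overhead, up to polylogarithmic factors.*

**Contributions.** We address the following question: *how much memory does sample-efficient PrePEx require?* Write $\rho$ for the factor lost in samples with $S$ bits (Definition 3).

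(1) **Lower bounds for every cone.** For fixed $L$, every cone of full rank and every nonsingular covariance, $\rho=\Omega(K^{(L-1)/(L+1)}/S)$. If $L\ge4$, then also $\rho=\tilde\Omega((K/S)^{1-1/\lfloor L/2\rfloor})$ (Theorem 1).

(2) **Optimality of $KL$ space.** For $4\le L\le K$, the positive orthant with independent objectives already requires $S=\tilde\Omega(KL/\rho^{14})$ (Theorem 2).

(3) **A matching algorithm for two objectives.** For $L=2$, we achieve $\rho=\tilde O(1+K^{1/3}/S)$ on every instance, without knowing its gaps (Theorem 3).

In brief, *the $O(KL)$ space bound can be improved to a cube root with two objectives, and only by logarithmic factors with four or more.* These are finite-confidence statements. Section 5 explains how they relate to the limit $\delta\to0$.

## 2 Problem Formulation: PrePEx with Bounded Memory

**Notations.** Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. Logarithms are natural, and $\mathrm{TV}$ is total variation distance. Positive constants $c,C$ may change between occurrences. Throughout, $K$ is sufficiently large and $S\ge\log K$.

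**Problem Formulation.** The preference cone is $\{x:Wx\ge0\}$. As in Das et al. (2025), $W$ has full row rank, and we take it to be $L\times L$. Multiplying the rewards by $W$ turns the cone into the positive orthant and changes the covariance.

We may therefore work with the orthant. Arm $a$ has rewards $\mathcal N(\mu_a,\Sigma)$, where $\Sigma\succ0$ is known. After scaling, $\Sigma_{ll}\le1$ and $\mu_a\in[-1,1]^L$. The goal is the set of Pareto optimal arms.

**Definition 1 (Gaps).** For a point $u$ and arms $a\ne b$, let
$$\operatorname{dep}(u)=\max_b\min_l(\mu_{b,l}-u_l),\qquad M(a,b)=\max_l(\mu_{a,l}-\mu_{b,l}),$$
and $g(a,b)=\max\{\operatorname{dep}(\mu_a),M(a,b)\}$. Set
$$\Delta_a=\min_{b\ne a}\min\{g(a,b),g(b,a)\},\qquad H=\sum_a\Delta_a^{-2}.$$

These gaps agree within a factor of two with those of Auer et al. (2016), as stated by Kone et al. (2023). We consider instances with $H<\infty$. Then either $M(a,b)>0$ for all $b\ne a$, so that $a$ is Pareto optimal, or $a$ is strictly dominated. Note that $H\ge K/4$.

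**Lower Bound.** Let $T^*$ be the characteristic time of Garivier and Kaufmann (2016). It is the least total weight $\sum_aN_a$, with $N_a\ge0$, such that $\sum_aN_a\mathrm{KL}(\mu_a,\lambda_a)\ge1$ for every $\lambda\in\mathbb R^{L\times K}$ with a different Pareto set.

**Lemma 1 (Benchmarks).** *Always $T^*\le8H$. If $L=2$, then also $H\le CT^*$, where $C$ depends only on $\Sigma$.*

Thus our lower bounds also hold relative to $T^*$, and so does our upper bound for $L=2$.

**Definition 2 ($S$-bit Algorithm).** Between rounds, the algorithm is in one of $2^S$ states, one of which is halting. It chooses an arm from its state, the round number and a random seed. After seeing the reward, it changes state and may print arm indices on a write-only tape. Its answer is the set of printed indices.

The clock, the seed and all computation within a round are free, and an index may be printed repeatedly. Our algorithms need neither the clock nor the seed.

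**Definition 3 (Overhead).** An algorithm has *overhead* $\rho\ge1$ if, on every instance with $H\le K^4$, it halts within $\rho H$ pulls with the correct answer, with probability at least $2/3$.

The restriction $H\le K^4$ keeps word lengths logarithmic and only strengthens the lower bounds. By Markov's inequality, an algorithm with error probability at most $1/6$ and expected stopping time at most $\rho H$ has overhead $6\rho$.

The full-memory benchmark is essentially that of Auer et al. (2016).

**Proposition 1 (Full Memory).** *With probability at least $1-\delta$, the Pareto set can be identified using $O(H\log(HL/\delta))$ pulls and $O(KL\log H+L\log\log(L/\delta))$ bits.*

Appendix A proves Lemma 1 and Proposition 1.

## 3 Structure of the Hard Instances

### 3.1 Hidden Dominators

Before printing an arm, a learner must rule out a dominator. We make this expensive by hiding possible dominators among arms that look alike.

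**Definition 4 (Hiding Scheme).** Fix integers $B,t\ge1$. Some arms have fixed means, and the others form groups of size $B$. Each group has a *default* mean and at most $\kappa B/8$ other candidate means, called *sites*. The sites are distinct and lie within $3/\sqrt t$ of the default in the sup norm.

Each site is independently *vacant* or *occupied*, with probability $1/2$ each. The occupied sites are assigned to distinct, uniformly random arms of their group. The other arms of the group receive the default.

Here $\kappa=\kappa(L,\Sigma)\in(0,1)$ is chosen so that the laws of $t$ rewards, under all the means of a group, dominate a common measure of mass $\kappa$. Such a constant exists for the following reason. After centring at the default, $\sqrt t$ times the sample mean is Gaussian with covariance $\Sigma$ and mean in $[-3,3]^L$. The infimum of these densities has positive integral. The deviations from the sample mean are independent of it, and their law does not depend on the true mean.

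Suppose each arm index *names* a fixed set of sites when it is printed. Divide a run into fixed consecutive windows. Call a group *busy* in a window if it receives more than $\kappa Bt/4$ pulls there.

**Lemma 2 (Few Vacancies per Window).** *There is $C=C(\kappa)$ with the following property. Suppose $B\ge C\log K$, there are at most $K$ windows, and $m=\lceil CS\rceil$. With probability at least $0.9$, there is no window in which an $S$-bit algorithm names only vacant sites and at least $m$ of them lie in groups that are not busy.*

### 3.2 A Fixed Number of Objectives

**Theorem 1 (Memory–Sample Trade-offs).** *Fix $L\ge2$ and $\Sigma$. Every $S$-bit algorithm with overhead $\rho$ satisfies*
$$\text{(a)}\quad\rho\ge c\,\frac{K^{(L-1)/(L+1)}}S,\qquad\text{(b)}\quad\rho\ge\frac c{\log K}\Big(\frac KS\Big)^{1-1/\lfloor L/2\rfloor}\ \text{ if }L\ge4,$$
*where $c>0$ depends only on $L$ and $\Sigma$.*

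The exponent in (a) comes from packing. A front with $q^{L-1}$ points has gaps of order $1/q$, so it adds about $q^{L+1}$ to $H$. For $q=K^{1/(L+1)}$, this equals the cost of one scan of all arms. Yet one scan can clear only $O(S)$ points of the front.

In (b), each pair of coordinates carries its own chain of possible dominators. Two chains can encode any bipartite graph, with candidate arms as edges. In a sparse random graph, no small set of vertices settles many edges. The proofs are in Appendix B.

### 3.3 A Growing Number of Objectives

Counting outputs cannot prove a bound much above $K$ bits, the length of the answer. The next result uses the reward noise instead.

**Theorem 2 (Optimality of $KL$ Space).** *Let $\Sigma=I$ and $4\le L\le K$. Every $S$-bit algorithm with overhead $\rho$ satisfies*
$$S\ge\frac{c\,KL}{\rho^{14}\log^4K},$$
*where $c>0$ is an absolute constant.*

We build about $KL/\log K$ pairs of arms, each protected from domination by either of two entries of the mean matrix. Most pairs are never sampled heavily in the same window, so the memory must react to individual entries. With exact observations, a short hash would react to all entries at once. With noisy observations, it cannot. The proof is in Appendix C.

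## 4 Algorithm Design: Streaming the Staircase

Let $L=2$. We use a routine $\mathrm{Read}(b,D)$, which returns a point of $D\mathbb Z^2$ within $D$ of $\mu_b$ in the sup norm. It costs $\tilde O(D^{-2})$ pulls (Appendix A.2).

A *staircase* is a sequence of points, called *corners*, whose first coordinates strictly increase and whose second coordinates strictly decrease. Start with $U_0=((-1,-1))$. Stage $\ell\ge1$ has precision $\varepsilon=2^{-\ell}$ and turns $U_{\ell-1}\subset2\varepsilon\mathbb Z^2$ into a staircase $U_\ell\subset\varepsilon\mathbb Z^2$.

For $x\in\varepsilon\mathbb Z\cap[-1,1]$, let $u(x)$ be the last corner of $U_{\ell-1}$ with first coordinate at most $x$, if there is one. The stage splits $U_{\ell-1}$ into batches of $s$ consecutive corners, the last possibly shorter. Each batch $V$ passes through three components.

**Component 1 (Scan).** For each arm $b$, call $p\leftarrow\mathrm{Read}(b,D)$ for $D=1/2,1/4,\dots,\varepsilon$. Drop $b$ as soon as no $u\in V$ satisfies $p\ge u-3D$. If $b$ survives, let $p_b$ be its last reading.

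**Component 2 (Recommend).** For $u\in V$, let $A(u)$ contain the first three survivors with $p_b\ge u-3\varepsilon$, or all of them if there are fewer. Call $u$ *crowded* if $p_a\le p_b+10\varepsilon$ for two distinct $a,b\in A(u)$. If $u$ is not crowded, print each $a\in A(u)$ with $p_a\ge u-\varepsilon$.

**Component 3 (Refine).** Consider, in increasing order, every $x$ for which $u(x)$ is a crowded corner of $V$. Set
$$y(x)=\max\big(\{u_2(x)\}\cup\{p_{b,2}-\varepsilon:\ b\text{ survives and }p_{b,1}\ge x+2\varepsilon\}\big).$$
Append $(x,y(x))$ to $U_\ell$ if $U_\ell$ is empty or its last corner has second coordinate greater than $y(x)$.

No staircase is stored in full. Each stage buffers $s+1$ corners, the extra one marking the end of the current batch. When a buffer fills, the producing stage pauses while the next stage handles a batch. When a stage ends, the next one empties its buffer. The algorithm halts when a completed staircase is empty.

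**Theorem 3 (Sample and Space Complexity).** *Let $L=2$, $s\ge1$ and $\delta\le1/3$, and let the rewards have $1$-sub-Gaussian coordinates. With probability at least $1-\delta$, the algorithm prints exactly the Pareto set. It uses*
$$O\Big(H\Big(1+\frac{K^{1/3}}s\Big)\log H\,\log\frac H\delta\Big)\text{ pulls}\quad\text{and}\quad O\Big(s\log^2H+\log\log\frac1\delta\Big)\text{ bits}.$$

The proof is in Appendix D. Take $\delta=1/3$ and $s=\Theta(S/\log^2K)$, and halt if the memory is exhausted. Together with Theorem 1(a), this gives the whole trade-off.

**Corollary 1.** *For $L=2$ and $S\ge C\log^2K$, the least possible overhead lies between $c(1+K^{1/3}/S)$ and $C(1+K^{1/3}/S)\log^4K$.*

## 5 Discussions and Future Works

We have determined the memory needed for polylogarithmic overhead for every $L\le K$ except $L=3$. In that case, the answer lies between $K^{1/2}$ and $K$, up to logarithms. For $L\ge4$, we have determined the memory threshold but not the full trade-off, and we have not optimised the exponent $14$.

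Our lower bounds apply at every smaller error probability, but they do not grow with $\log(1/\delta)$. They therefore do not restrict the limit $\delta\to0$ at fixed $K$, which is the notion of optimality in Das et al. (2025). They do show that an asymptotically optimal algorithm with polynomially less memory than the lower bounds in Table 1 must have a remainder term polynomially larger than $T^*$. The joint dependence on $S$ and $\delta$ remains open.

# Appendix

We use the following Chernoff bounds for a sum $X$ of independent Bernoulli variables:
$$\Pr(X\ge2\mathbb EX+x)\le e^{-x},\qquad\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}.\tag{1}$$

## A The Full-Memory Benchmark

### A.1 Proof of Lemma 1

If $a$ is Pareto optimal, then $M(a,b)=g(a,b)\ge\max\{\Delta_a,\Delta_b\}$ for every $b\ne a$. If $a$ is dominated and $b$ attains $\operatorname{dep}(\mu_a)$, then $\operatorname{dep}(\mu_a)=g(a,b)\ge\max\{\Delta_a,\Delta_b\}$. So any change of the Pareto set moves some arm $a$ by at least $\Delta_a/2$ in the sup norm. Since $\mathrm{KL}(\mu_a,\lambda_a)\ge\|\mu_a-\lambda_a\|_\infty^2/2$, the weights $8/\Delta_a^2$ are feasible.

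Now let $L=2$. For dominated $a$, put $\beta_a=\operatorname{dep}(\mu_a)$. For Pareto optimal $a$, let $\beta_a$ be the minimum of $M(a,b)$ and $M(b,a)$ over the other Pareto optimal arms $b$, or $\infty$ if there are none. Moving $a$ alone along $\pm(1,1)$ by slightly more than $\beta_a$ changes the Pareto set. Hence $T^*\ge c\sum_a\beta_a^{-2}$.

It remains to handle arms with $\Delta_a<\beta_a/2$. Such an arm is Pareto optimal, because a dominated arm satisfies $g(a,b)\ge\beta_a$ and $\operatorname{dep}(\mu_b)+M(b,a)\ge\beta_a$ for all $b\ne a$. Its gap is therefore attained at a dominated arm $j$.

Let $j'$ be a Pareto optimal arm attaining $\operatorname{dep}(\mu_j)$. If $j'\ne a$, then $g(a,j)\ge M(a,j')\ge\beta_a$. If $j'=a$, then $g(a,j)\ge g(j,a)$. In both cases $\Delta_a=g(j,a)$.

Charge $a$ to $j$. Then $\beta_j\le\Delta_a$, and $|\mu_{a,l}-\mu_{j,l}|\le\Delta_a$ for some coordinate $l$. Suppose two arms $a,b$ charged to $j$ share this coordinate, with $\Delta_b\le\Delta_a$. Ordering them by the other coordinate gives $\beta_a\le2\Delta_a$, a contradiction. Each $j$ thus receives at most two charges, and $H\le6\sum_a\beta_a^{-2}$. ∎

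### A.2 Reading a Mean

Suppose the $n$-th call to the routine is $\mathrm{Read}(b,D)$, where $D\le1/2$ is a power of two. It pulls $b$ exactly $\lceil32D^{-2}\log(4Ln^2/\delta)\rceil$ times. It rounds each reward to $(D/2)\mathbb Z^L$, averages the results, and rounds the average to $D\mathbb Z^L$.

Rounding contributes an error of at most $3D/4$. The sampling error exceeds $D/4$ with probability at most $\delta/(2n^2)$. So all readings are accurate to within $D$ with probability at least $1-\delta$. The maximal form of the same sub-Gaussian inequality bounds all partial sums. Each of the $L$ counters therefore needs $O(\log(1/D)+\log\log(4Ln^2/\delta))$ bits. Both upper bounds are proved on this event.

### A.3 Proof of Proposition 1

For each arm, store the intersection of the confidence boxes given by its readings. Call an ordered pair $(a,b)$ *open* if the boxes certify neither $M(a,b)>0$ nor that some arm strictly dominates $a$. In phases $\varepsilon=1/2,1/4,\dots$, read at precision $\varepsilon$ every arm that is in an open pair at the start of the phase. Stop when no pair is open, at which point every arm is classified.

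After phase $\varepsilon$, every pair with $g(a,b)>4\varepsilon$ is closed. This is immediate if $M(a,b)>4\varepsilon$. Otherwise, let $b'$ attain $\operatorname{dep}(\mu_a)>4\varepsilon$. Either $a$ was already certified as dominated, or $(a,b')$ was open, both arms were read, and $a$ is now certified.

So $a$ is read at precision $\varepsilon$ only if $\Delta_a\le8\varepsilon$. Summing the geometric costs proves the claim. ∎

## B Lower Bounds for a Fixed Number of Objectives

### B.1 Proof of Lemma 2

Fix the seed, and give each window a fresh table of rewards. In each window, independently call each grouped arm *mute* with probability $\kappa$. Draw the first $t$ rewards of a mute arm from the normalised common measure, and those of the other grouped arms from the normalised remainder. This preserves the reward laws.

By (1), with probability at least $1-K^2e^{-\kappa B/8}\ge0.95$, every group has at least $\kappa B/2$ mute arms in every window. Condition on such a pattern. It is independent of the instance.

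Fix a window and a state. Run the algorithm through the window from that state, whether or not the actual run reaches it. An observer sees the rewards and is also told the mean of every grouped arm that is not mute or is pulled more than $t$ times. The rewards of the remaining grouped arms do not depend on their means. So the observer's posterior is the prior conditioned on the revealed means, and the groups remain independent.

A group that is not busy has $U\ge\kappa B/4$ unrevealed arms. Take one of its sites that has not been revealed as occupied, and condition on the occupancy of all its other sites. Suppose $j'$ of these are occupied, $j$ of them by unrevealed arms. Counting injections shows that the posterior odds of occupied to vacant are
$$\frac{U-j}{B-j'}\ge\frac\kappa8.$$

The named sites and the busy groups are determined by the observer's view. Hence the probability that this run names at least $m$ sites outside busy groups, all of them vacant, is at most $(1+\kappa/8)^{-m}$. For $C$ large, a union bound over at most $K2^S$ windows and states gives at most $0.05$. In each window, the actual run is one of the runs considered. ∎

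### B.2 Proof of Theorem 1(a)

Let $q=\lfloor K^{1/(L+1)}\rfloor$ and $n=q^{L-1}$. Fix any integer $1\le t\le K$ and put $\sigma=t^{-1/2}$. For $i\in[q]^{L-1}$, let $v_i=(i_1,\dots,i_{L-1},-\sum_li_l)$. Create a *target* arm with mean
$$\sigma\Big(\frac12+\frac{v_i}{4Lq}\Big).$$
It names one site, obtained by adding $\sigma/(8Lq)$ to this mean. The other $B=K-n$ arms form one group with default $0$ and these $n$ sites. Since $n=o(K)$, this is a hiding scheme.

The $v_i$ are distinct integer vectors with equal coordinate sums. So a target is Pareto optimal exactly when its site is vacant. Targets and occupants have gaps at least $\sigma/(8Lq)$, and default arms have gaps at least $\sigma/4$. Hence
$$H\le t(16K+128L^2q^{L+1})\le CKt.$$

With probability at least $0.9$, at least $n/4$ targets are Pareto optimal. We may assume $n\ge4m$, since otherwise the claim follows from $\rho\ge1$.

Take $\lfloor n/(4m)\rfloor$ windows of $\lfloor\kappa Bt/4\rfloor$ pulls each, so that the group is never busy. On the event of Lemma 2, a correct run prints fewer than $m$ targets per window. The probability of finishing correctly within these windows is thus at most $0.2$. It follows that
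$$\rho\cdot CKt\ge\lfloor n/(4m)\rfloor\lfloor\kappa Bt/4\rfloor,$$
and so $\rho\ge cn/S$. ∎

### B.3 Proof of Theorem 1(b)

We prove the bound with exponent $1-1/k$ for any integer $2\le k\le L/2$. We may assume that $(K/m)^{1-1/k}$ exceeds a large constant times $\log K$, since otherwise the claim follows from $\rho\ge1$. Set
$$n=\lfloor m(K/(4m))^{1/k}\rfloor,\qquad B=\lfloor K/(4kn)\rfloor\ge c(K/m)^{1-1/k}.$$

**The hypergraph.** Take $k$ vertex classes of size $n$. Include each tuple in $[n]^k$ as an edge independently with probability $m^{1-k}$. With positive probability, the edge set $E$ satisfies:

1. $K/8\le|E|\le K/2$.
2. Every degree is at most $K/n$.
3. Every set of at most $2m$ vertices contains at most $5m\log K$ edges.

The first property follows from Chebyshev's inequality, as $K/5\le\mathbb E|E|\le K/4$. The second follows from (1). For the third, each of the at most $K^{2m}$ sets contains at most $m$ edges in expectation, and we apply (1) with $x=3m\log K$. Fix such a hypergraph.

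**The arms.** Let $z=8n+8$, $\gamma=1/(z+1)$ and $t=\gamma^{-2}$. We give all means in units of $\gamma$.

For vertex $i$ of class $f$, let $v$ equal $(8i,-8i)$ in coordinates $2f-1,2f$, and $z$ elsewhere. Let $\chi$ be the indicator vector of these two coordinates. Create a group of $B$ arms with default $v-2\chi$ and the single site $v+\chi$. Add one fixed *cap* arm with mean $v-2\chi+1$.

For each edge $(i_1,\dots,i_k)$, create a target. It has $(8i_f,-8i_f)$ in coordinates $2f-1,2f$ for every $f$, and zero in any remaining coordinates. It names the sites of its $k$ vertices.

This uses at most $K$ arms. Give any unused arms the constant mean $-z$.

Default arms are strictly dominated by their cap, and unused arms are strictly dominated too. Caps and occupants are not weakly dominated by any other arm. A target is strictly dominated if one of its sites is occupied, and otherwise it is not weakly dominated. All means are integer multiples of $\gamma$, so all gaps are at least $\gamma$. Thus $H\le Kt\le K^4$.

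**The count.** The number of Pareto optimal targets has mean $2^{-k}|E|$ and variance at most $|E|kK/n$. Since $n\ge m\to\infty$, it is at least $2^{-k}K/16$ with probability at least $0.9$.

Use windows of $\lfloor m\kappa Bt/4\rfloor$ pulls. Each has at most $m$ busy groups. On the event of Lemma 2, a correct run names at most $2m$ sites per window, so it prints at most $5m\log K$ targets there.

With fewer than $2^{-k}K/(80m\log K)$ windows, the success probability is therefore at most $0.2$. Hence
$$\rho Kt\ge c\,\frac K{m\log K}\cdot mBt,$$
which gives $\rho\ge cB/\log K$. ∎

Here each site differs from its default in only two coordinates. For $\Sigma=I$ and $k=2$, the constant $\kappa$ and all other constants can thus be taken independent of $L$. For every $L\ge4$, we obtain
$$S\ge\frac{cK}{\rho^2\log^2K}\tag{2}$$
with an absolute constant $c$.

## C Proof of Theorem 2

We may take $\rho$ to be an integer. If $L<C_1\rho^{12}\log^2K$, where $C_1$ is a large absolute constant, the theorem follows from (2). Assume the opposite inequality. Put $n=\lfloor K/2\rfloor$ and $d=\lfloor L/(50\log K)\rfloor$.

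### C.1 A Short Record Misses Most Perturbations

**Lemma 3.** *Let $Z_0$ and $(Z_e)_{e\in E}$ be independent. Let $O$ be a function of them taking at most $\exp(h)$ values. For each $e$, consider changing the law of $Z_e$ alone, with a likelihood ratio $\Lambda_e$ satisfying $\mathbb E\Lambda_e^2\le\exp(8)$. The resulting change in the law of $O$, in total variation and averaged over $e$, is at most $C(h/|E|)^{1/4}$.*

*Proof.* By independence, the mutual informations satisfy $\sum_eI(O;Z_e)\le h$. The probability of an event $F$ determined by $O$ changes by $\operatorname{Cov}(\mathbf 1_F,\Lambda_e)$. Split $\Lambda_e$ as $\min\{\Lambda_e,R\}+(\Lambda_e-R)_+$. Pinsker's inequality for the first part and the moment bound for the second give
$$\operatorname{Cov}(\mathbf 1_F,\Lambda_e)\le R\sqrt{I(O;Z_e)}+\exp(8)/R.$$
Maximise over $F$, average over $e$ using Jensen's inequality, and take $R=(|E|/h)^{1/4}$. ∎

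### C.2 The Instances

Take a random bipartite graph on arms $a_1,\dots,a_n$ and $b_1,\dots,b_n$, with edge probability $d/n$. By (1) and a union bound, some outcome has the following properties:

- It has at least $nd/2$ edges, and all degrees are at most $3d$.
- Any left set $I$ and right set $I'$ span at most $2(d/n)|I||I'|+2n$ edges.

Colour the vertices at random with $12d$ colours. Delete an edge if either endpoint shares its colour with another neighbour of the other endpoint. Each edge is deleted with probability at most $1/2$. So some colouring leaves an edge set $E$ with $|E|\ge nd/4$, in which the neighbours of each vertex have distinct colours.

Next we use the random covering argument of Alon (1986). Choose $\lceil24d\log K\rceil$ subsets of the left vertices, each containing every left vertex independently with probability $1/(6d)$. For a non-edge $(i,j)$, one such subset contains $a_i$ and no neighbour of $b_j$ with probability at least $1/(12d)$. We can therefore fix the subsets so that every non-edge has one with this property.

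Give each edge $e$ two *switches* $X_e,Y_e\in[-1,1]$. In units of $\gamma=1/(2K)$, the means are as follows.

| Coordinates | Arm $a_i$ | Arm $b_j$ |
|---|---|---|
| One per colour | $X_e$ if $e$ joins $a_i$ to a vertex of this colour, else $-1$ | $0$ if $b_j$ has this colour, else $2$ |
| Another per colour | $0$ if $a_i$ has this colour, else $-2$ | $-Y_e$ if $e$ joins $b_j$ to a vertex of this colour, else $1$ |
| One per subset | $2$ if $a_i$ is in it, else $0$ | $3$ if $b_j$ has a neighbour in it, else $1$ |
| Two more | $(i,-i)$ | $(K+j,K-j)$ |
| All others | $0$ | $1$ |

The first four rows use at most $50d\log K\le L$ coordinates. If $K$ is odd, the last arm has the constant mean $-K$.

For an edge $e=(i,j)$, two coordinates of $\mu_{a_i}-\mu_{b_j}$ equal $X_e$ and $Y_e$, and all others are at most $-1$. Every other ordered pair of the $2n$ arms has $M\ge1$. We use two kinds of instances:

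- If $\max\{X_e,Y_e\}=1$ for all $e$, then all $2n$ arms are Pareto optimal.
- If instead one edge has $X_e=Y_e=-1$, then its left endpoint is strictly dominated.

In both cases all gaps are at least $\gamma$. With $t=\gamma^{-2}$, we have $H\le Kt\le K^4$.

Let $J=10^4\rho$. Let $\Gamma$ be the path of $2J+1$ points from $(-1,1)$ through $(1,1)$ to $(1,-1)$, with axis-parallel steps of length $2/J$. Draw the pairs $\theta_e=(X_e,Y_e)$ independently and uniformly from $\Gamma$.

### C.3 Transcripts

Stop the algorithm after $\rho Kt$ pulls. Divide them into $N=1000\rho^2$ windows of nearly equal length, each with a fresh reward table. The *record* of a window consists of:

- the final state and the set of printed indices;
- for each arm, whether its number of pulls was at most $t$, in $(t,J^2t]$, or larger.

A record takes at most $\exp(S+2K)$ values. The *transcript* is the sequence of records. All laws below are conditional on $\theta$ and the seed, and $\mathbb E$ averages over both. Let $P$ be the law of the transcript, and put
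$$\eta=\big((S+2K)/|E|\big)^{1/4}.$$

Fix an edge $e$. For $z\in\Gamma\cup\{(-1,-1)\}$, let $P_z$ be the transcript law when $\theta_e$ is replaced by $z$. Define $Q_z$ in the same way, except that in each window the first $t$ observations of each switch of $e$ are drawn as if $\theta_e=(-1,-1)$.

Write $z^+$ for the successor of $z$ on $\Gamma$, with the last point as its own successor. Set
$$\xi_e=\sum_{z\in\Gamma}\big(\mathrm{TV}(P_z,P_{z^+})+\mathrm{TV}(P_z,Q_z)\big).$$

**Step 1: the average of $\xi_e$.** Given the starting state of a window, apply Lemma 3 to its record. Take $Z_e$ to be the table entries of the two switches of $e$. These are independent across edges because $\Sigma=I$.

By coupling until the first differing record, the distance between two transcript laws is at most the sum of the distances for single windows, averaged over starting states under $P$. So perturbations allowed by Lemma 3 in every window change $P$ by at most $CN\eta$, on average over $e$.

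Passing from $P$ to $Q_{\theta_e}$ shifts $2t$ entries per window by at most $2\gamma$ each. The likelihood ratio has second moment at most $\exp(2t\cdot4\gamma^2)=\exp(8)$, so the lemma applies.

To pass from $P$ to $P_{\theta_e^+}$, first shift only the first $J^2t$ entries per window of the switch that changes. Each moves by $2\gamma/J$, so the second moment is at most $\exp(4)$ and the lemma applies again. The resulting law agrees with $P_{\theta_e^+}$ on transcripts in which neither endpoint of $e$ exceeds $J^2t$ pulls in any window. The extra distance is thus at most the $P$-probability that an endpoint exceeds this limit. In any run, at most $\rho K/J^2$ arms do so, and they touch a fraction at most $36\rho/J^2$ of the edges.

Since $\theta_e$ is uniform on $\Gamma$ and independent of the other pairs,
$$\frac1{|E|}\sum_e\mathbb E\xi_e\le(2J+1)\Big(CN\eta+\frac{36\rho}{J^2}\Big)\le C\rho^3\eta+0.011.\tag{3}$$

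**Step 2: few pairs meet.** Let $G_e$ be the event that both endpoints of $e$ are pulled more than $t$ times in a common window. In one window, at most $w=2K/(1000\rho)$ arms are pulled this often. They span a fraction at most $2w^2/n^2+8/d$ of the edges. For $C_1$ large,
$$\frac1{|E|}\sum_eP(G_e)\le N\Big(\frac{2w^2}{n^2}+\frac8d\Big)\le0.1.\tag{4}$$

**Step 3: cut and paste.** Write $Q_{\pm\pm}$ for $Q_{(\pm1,\pm1)}$. The probability of a transcript is a product of one factor per window. For a transcript outside $G_e$, each factor of $Q_z$ depends on at most one coordinate of $z$. On these transcripts,
$$Q_{--}Q_{++}=Q_{-+}Q_{+-}.$$

For $\alpha,\beta\ge0$, we have $1-\alpha\beta\le(1-\alpha)_++(1-\beta)_+$. Apply this with $\alpha=Q_{-+}/Q_{++}$ and $\beta=Q_{+-}/Q_{++}$, and sum over transcripts with $Q_{++}>0$. We obtain
$$\mathrm{TV}(Q_{++},Q_{--})\le\mathrm{TV}(Q_{++},Q_{-+})+\mathrm{TV}(Q_{++},Q_{+-})+Q_{++}(G_e).$$

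By the triangle inequality along $\Gamma$, every $Q_z$ with $z\in\Gamma$ is within $\xi_e$ of $P$. Also $Q_{--}=P_{(-1,-1)}$. Therefore
$$\mathrm{TV}(P,P_{(-1,-1)})\le6\xi_e+P(G_e).\tag{5}$$

**Step 4: conclusion.** The two instances in (5) have different Pareto sets, and the transcript contains the printed answer. So the left side of (5) has expectation at least $1/3$ for every $e$. Averaging over $e$ and using (3) and (4) gives $\eta\ge c\rho^{-3}$. Hence
$$S+2K\ge\frac{c|E|}{\rho^{12}}\ge\frac{cKL}{\rho^{12}\log K}.$$
By our assumption on $L$, the term $2K$ is at most half of the right side. ∎

## D Proof of Theorem 3

Assume that all readings are accurate. Then every arm with $\mu_b\ge u-2\varepsilon$ for some $u\in V$ survives the scan of $V$, and all corners lie in $[-1,1]^2$.

### D.1 Invariants

**Lemma 4.** *For every $\ell\ge0$, with $\varepsilon=2^{-\ell}$:*

1. *Every $u\in U_\ell$ has $\operatorname{dep}(u)\le3\varepsilon$.*
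2. *Stages up to $\ell$ print only Pareto optimal arms. Every Pareto optimal arm that they do not print satisfies $\mu_a\ge u$ for some $u\in U_\ell$.*
3. *$|U_\ell|\le CH\varepsilon^2$.*

*Proof.* The claims hold for $\ell=0$. At stage $\ell\ge1$, the input corners have depth at most $6\varepsilon$.

(1) Suppose $\mu_b>(x,y(x))+3\varepsilon$ in both coordinates. Then $\mu_b\ge u(x)$, so $b$ survives, and $p_{b,1}\ge x+2\varepsilon$. Thus $y(x)\ge p_{b,2}-\varepsilon\ge\mu_{b,2}-2\varepsilon$, a contradiction.

(2) If $p_b\ge u-3\varepsilon$, the depth bound gives
$$p_{b,l}-u_l\in[-3\varepsilon,7\varepsilon]\quad\text{for some }l\in\{1,2\}.\tag{6}$$
Among three such arms, two share $l$. Ordering these two by the other coordinate shows that $u$ is crowded. So if $u$ is not crowded, $A(u)$ contains every survivor with $p_b\ge u-3\varepsilon$.

Suppose $a$ is printed at $u$ and $\mu_b\ge\mu_a$ for some $b\ne a$. Then $\mu_b\ge u-2\varepsilon$, so $b\in A(u)$. Also $p_a\le p_b+2\varepsilon$, which makes $u$ crowded. This contradiction shows that printed arms are Pareto optimal.

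Now let $a$ be Pareto optimal and above an input corner. Put $x=\varepsilon\lfloor\mu_{a,1}/\varepsilon\rfloor$. Then $\mu_a\ge u(x)$. If $u(x)$ is not crowded, $a$ is printed.

Otherwise, each survivor with $p_{b,1}\ge x+2\varepsilon$ has $\mu_{b,1}>\mu_{a,1}$, and hence $\mu_{a,2}>\mu_{b,2}\ge p_{b,2}-\varepsilon$. So $\mu_a\ge(x,y(x))$. This point is either appended or lies above a corner already appended.

(3) Fix an arm $b$ and $r\ge0$. The input corners with $u\le\mu_b+r$ are consecutive. By the depth bound, each has a coordinate $u_l$ in $[\mu_{b,l}-6\varepsilon,\mu_{b,l}+r]$. Corners lie in $2\varepsilon\mathbb Z^2$ and differ in both coordinates, so
$$\#\{u\in U_{\ell-1}:u\le\mu_b+r\}\le r/\varepsilon+8.\tag{7}$$

If $a,b$ witness that $u$ is crowded, then $\mu_a\ge u-4\varepsilon$, $\operatorname{dep}(\mu_a)\le10\varepsilon$ and $M(a,b)\le12\varepsilon$. Hence $\Delta_a\le12\varepsilon$. There are at most $144H\varepsilon^2$ such arms, and by (7) each accounts for at most $12$ crowded corners.

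A crowded corner $u$ produces at most $13$ new corners. At most six have $x<u_1+6\varepsilon$. For larger $x$, every arm entering the definition of $y(x)$ has $\mu_{b,1}\ge u_1+7\varepsilon$, and so $\mu_{b,2}\le u_2+6\varepsilon$. Then $y(x)$ is one of the seven grid values in $[u_2,u_2+6\varepsilon]$. ∎

By part 3, the staircase is empty after $O(\log H)$ stages. By part 2, the answer is then correct.

### D.2 Sample Complexity

Fix a stage, and give a reading at precision $D$ the weight $D^{-2}$. Arm $b$ is read at precision $D$ for a batch $V$ only if $\mu_b\ge u-8D$ for some $u\in V$. For $D=1/2$ this always holds. For smaller $D$, it follows from survival at precision $2D$.

**Readings with $\Delta_b>16D$.** Fix $u$ and $D$. Every arm with $\mu_b\ge u-8D$ has depth at most $16D$, and has a coordinate $l$ with $|\mu_{b,l}-u_l|\le8D$. If two such arms share $l$, ordering them by the other coordinate gives $g\le16D$. Both then have gap at most $16D$.

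So there are at most $2|U_{\ell-1}|$ readings of this kind for each $D\ge\varepsilon$. By Lemma 4, their total weight is $O(H)$.

**Readings with $\Delta_b\le16D$.** The corners with $u\le\mu_b+8D$ are consecutive. By (7) and Lemma 4, their number is at most
$$\min\{16D/\varepsilon,\ CH\varepsilon^2\}\le(16D/\varepsilon)^{2/3}(CH\varepsilon^2)^{1/3}\le C(HD^2)^{1/3}.$$
They therefore meet at most $2+C(HD^2)^{1/3}/s$ batches. Sum over dyadic $D\ge\Delta_b/16$ and then over $b$. The total weight is at most
$$C\sum_b\Big(\Delta_b^{-2}+\frac{H^{1/3}}s\,\Delta_b^{-4/3}\Big)\le CH\Big(1+\frac{K^{1/3}}s\Big),$$
because $\sum_b\Delta_b^{-4/3}\le K^{1/3}H^{2/3}$ by Hölder's inequality.

Over all stages, the weight is $O(H(1+K^{1/3}/s)\log H)$. This also bounds the number of readings. Since $K\le4H$, a reading of weight $D^{-2}$ costs $O(D^{-2}\log(H/\delta))$ pulls. The sample bound follows.

### D.3 Space Complexity

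Each stage stores its buffer, the lists $A(u)$ with their readings, and its last output corner. To compute $y(x)$, it also maintains the coordinatewise maximal readings among the survivors seen so far. By (6), these lie on at most $22s$ grid lines, and each line holds at most one maximal point.

A stage thus stores $O(s)$ numbers of $O(\log H)$ bits each, and there are $O(\log H)$ stages. Only one reading is in progress at any time, and it needs $O(\log H+\log\log(1/\delta))$ bits. ∎
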